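# Necessity of Finite Variance and a Hilbert Output Space in Regularised Least-Squares Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel ridge regression is universally consistent when the output has finite variance and lies in a Hilbert space. The estimator makes sense for any integrable output in a Banach space, and we ask whether the two hypotheses are needed. For every smooth universal kernel in dimension at least two, and every continuous universal kernel on an infinite-dimensional input space, universal consistency in $L^p$ holds if and only if $p=2$ and the output space is isomorphic to a Hilbert space. For Hilbert outputs and $p\ne2$, with conjugate exponent $p'$, some continuous kernel in dimension $d$ is universally consistent if and only if $\min\{p,p'\}>d-1$. The Matérn kernel of smoothness $\nu$ is so if and only if $\min\{p,p'\}\ge2\nu+d-1$.

## 1 Introduction

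Park and Muandet (2020) sought universal consistency of vector-valued kernel ridge regression under the fewest possible assumptions. They kept two conditions on the output $Y$: it lies in a Hilbert space, and $\mathbb E\|Y\|^2<\infty$. Neither is needed to pose the problem. The target $\mathbb E[Y\mid X]$ exists for any integrable $Y$ in a Banach space. For a kernel $k\,\mathrm{Id}$, the estimator is a linear combination of the outputs with scalar weights. For real outputs, nearest-neighbour weights are universally consistent in every $L^p$, $p\ge1$, under a $p$-th moment alone (Stone, 1977).

We prove a converse to the theorem of Park and Muandet. For the Gaussian kernel on $\mathbb R^d$, $d\ge2$, and for every continuous kernel on an infinite-dimensional input space, both conditions are necessary (Theorem 3.8). From input dimension three onwards, no continuous kernel can dispense with finite variance (Theorem 3.14). In those dimensions, a generic distribution with a moment of order $p<2$ even makes the predictions diverge in probability along a subsequence (Theorem 3.15). In dimensions one and two, sufficiently rough kernels need fewer moments, and we find the exact threshold for the Matérn family.

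Earlier theory does not address these questions. Christmann and Steinwart (2007) and Köhler (2023) obtain consistency under a $p$-th moment by using a loss of growth $p$, which in general changes the target. Mollenhauer et al. (2025) treat least squares with heavy tails, assuming at least three moments. Meunier et al. (2024) obtain optimal rates and Tamás and Csáji (2023) extend Stone's theorem, both for Hilbert outputs. Stability of kernel interpolation outside $L^2$ is known for quasi-uniform points (Hangelbroek et al., 2010) and for special kernels on the line (Song et al., 2013). Our main tool is a topological construction of input distributions on which an arbitrary continuous kernel behaves like unpenalised linear regression.

## 2 Notations, Background and Problem Set-Up

The input space $\mathcal X$ is a closed convex subset of a separable Banach space, of affine dimension $d\in\{1,2,\dots,\infty\}$. When $d<\infty$, we regard it as a subset of $\mathbb R^d$. For every finite $m\le d$, each non-empty open subset of $\mathcal X$ contains an affine copy of the closed unit ball $\mathbb B^m\subset\mathbb R^m$. The output space $\mathcal Y\neq\{0\}$ is a separable real Banach space.

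Let $1\le p<\infty$, let $p'$ be its conjugate exponent, and put $p_*=\min\{p,p'\}$. The pair $(X,Y)$ has law $P$ with $\mathbb E\|Y\|^p<\infty$, and the $(X_i,Y_i)$ are independent copies of it. We write $f^*(X)=\mathbb E[Y\mid X]$, and $\|\cdot\|_p$ for the norm of $L^p(P_X;\mathcal Y)$.

A *kernel* is a continuous positive semi-definite function $k:\mathcal X\times\mathcal X\to\mathbb R$, bounded and normalised so that $k(x,x)\le1$. Its reproducing kernel Hilbert space is $\mathcal H$, and $k_x=k(\cdot,x)$. For a finite set $E\subset\mathcal X$, let $\mathcal H_E=\{f\in\mathcal H:f|_E=0\}$. A *potential* is a function $v=\int k_x\,d\rho(x)$, where $\rho$ is a finite signed measure. It satisfies $\langle v,f\rangle_{\mathcal H}=\int f\,d\rho$.

**Assumption 1.** The kernel is *universal*: no non-zero finite signed Borel measure annihilates $\mathcal H$.

We assume this throughout, since consistency is impossible without it. Indeed, if $\rho\neq0$ annihilates $\mathcal H$, take $P_X\propto|\rho|$ and $f^*=d\rho/d|\rho|$. Then $\|f-f^*\|_1\ge1$ for all $f\in\mathcal H$.

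**Lemma 2.1.** (i) $\mathcal H$ is dense in every $L^p(P_X)$. (ii) If $\mathcal Z\subset\mathcal X$ is compact and disjoint from the finite set $E$, then the potentials in $\mathcal H_E$ are dense in $C(\mathcal Z)$.

*Proof.* The Hahn–Banach theorem gives (i), as well as the density of $\mathcal H$ in $C(\mathcal Z\cup E)$. Potentials are dense in $\mathcal H$, hence in $C(\mathcal Z\cup E)$. In particular, there are potentials $h_x$, $x\in E$, with $h_x(x')=\mathbf 1_{x=x'}$ on $E$. Extend a function in $C(\mathcal Z)$ by zero on $E$, approximate it by a potential $v$, and subtract $\sum_{x\in E}v(x)h_x$. ∎

### 2.1 Regularised Least-Squares Regression

With $\mathbf K=(k(X_i,X_j))_{i,j\le n}$ and $\lambda>0$, the estimator is
$$\hat f_{n,\lambda}(x)=\sum_{i=1}^nw_i(x)Y_i,\qquad w(x)=(\mathbf K+n\lambda I)^{-1}\big(k(X_i,x)\big)_{i\le n}.$$
For Hilbert $\mathcal Y$, this is the estimator of Park and Muandet with the operator-valued kernel $k\,\mathrm{Id}$. A *hat matrix* is any matrix $\mathbf K(\mathbf K+\tau I)^{-1}$, for arbitrary input points and $\tau>0$.

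For real square-integrable $Y$, let $f_\lambda$ minimise $R_\lambda(f)=\mathbb E(f(X)-Y)^2+\lambda\|f\|_{\mathcal H}^2$. The estimator minimises the empirical version $R_{n,\lambda}$. The next lemma is a standard leave-one-out argument; see Zhang (2003) and Mourtada and Rosasco (2022).

**Lemma 2.2.** Suppose $\tau=n\lambda\ge2$.

(i) For real $Y$, we have $\mathbb E\|\hat f_{n,\lambda}-f_\lambda\|_2^2\le16\,\mathbb E[Y^2]/\tau$.

(ii) If all hat matrices have norm at most $C$ on $\ell^p(\mathcal Y)$, then $\mathbb E\|\hat f_{n,\lambda}\|_p^p\le(2C+1)^p\,\mathbb E\|Y\|^p$.

*Proof.* Write $\hat f=\hat f_{n,\lambda}$. Let $g$ be the estimator from $n+1$ observations with the same $\tau$, and put $r_i=Y_i-g(X_i)$. For real outputs, subtracting the normal equations gives
$$g-\hat f=r_{n+1}\Big(\tau I+\sum_{i\le n}k_{X_i}\otimes k_{X_i}\Big)^{-1}k_{X_{n+1}}.$$
By linearity this holds for $\mathcal Y$-valued outputs too. Hence $\sup_x\|g(x)-\hat f(x)\|\le\|r_{n+1}\|/\tau$.

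(i) By exchangeability, $a^2=\mathbb Er_i^2$ does not depend on $i$. The expected test error of $\hat f$ is therefore at most $(1+1/\tau)^2a^2$, and its expected training error is at least $(1-1/\tau)^2a^2$. With $c=(\tau+1)^2/(\tau-1)^2$, we get
$$\mathbb ER_\lambda(\hat f)\le c\,\mathbb ER_{n,\lambda}(\hat f)\le c\,R_\lambda(f_\lambda).$$
Now use $\|\hat f-f_\lambda\|_2^2\le R_\lambda(\hat f)-R_\lambda(f_\lambda)$, together with $R_\lambda(f_\lambda)\le\mathbb EY^2$ and $c-1\le16/\tau$.

(ii) Exchangeability gives $\mathbb E\|g(X_{n+1})\|^p\le C^p\mathbb E\|Y\|^p$. Moreover, $\|\hat f(X_{n+1})\|\le2\|g(X_{n+1})\|+\|Y_{n+1}\|$. ∎

### 2.2 Smoothing Operators

A *design* is a finite measure space $(T,\mu)$ with a measurable map $\mathsf x:T\to\mathcal X$. A disjoint union of finitely many finite measures on $\mathcal X$ is an example. Given a design and a finite set $E$, define
$$\iota:\mathcal H_E\to L^2(\mu),\quad\iota f=f\circ\mathsf x,\qquad S=\iota(\iota^*\iota+I)^{-1}\iota^*.$$
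Then $SZ=\iota u$, where $u$ attains the minimum in
$$\langle Z,(I-S)Z\rangle_{L^2(\mu)}=\min_{f\in\mathcal H_E}\Big\{\|\iota f-Z\|^2_{L^2(\mu)}+\|f\|^2_{\mathcal H}\Big\}.\tag{1}$$
We also have $0\le S\le I$ and $S\le\iota\iota^*$.

The operator $S$ acts termwise on finite sums $Z=\sum_jZ_jy_j$, with $Z_j$ bounded and real and $y_j\in\mathcal Y$. Let $\Gamma_p(E,\mathcal Y)$ be the supremum of $\|SZ\|_{L^p(\mu;\mathcal Y)}$ over all designs and all such $Z$ of norm one in $L^p(\mu;\mathcal Y)$. Clearly $\Gamma_p(E,\mathcal Y)\ge\Gamma_p(E,\mathbb R)$. Self-adjointness gives $\Gamma_p(E,\mathbb R)=\Gamma_{p_*}(E,\mathbb R)$.

### 2.3 Consistency & the Space of Distributions

We fix a deterministic sequence with
$$\lambda_n\to0,\qquad n\lambda_n\to\infty,$$
and write $\hat f_n=\hat f_{n,\lambda_n}$. This includes the sequences of Park and Muandet, which satisfy $n\lambda_n^2\to\infty$.

**Definition 2.3.** The kernel is *universally $(p,\mathcal Y)$-consistent* if $\|\hat f_n-f^*\|_p\to0$ in probability for every $P$ with $\mathbb E\|Y\|^p<\infty$.

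Denote the set of these laws by $\mathcal P_p$. We give it the $p$-Wasserstein distance associated with the metric $\min\{1,\|x-x'\|\}+\|y-y'\|$. This space is complete, and the finitely supported laws are dense in it (Villani, 2009, Theorem 6.18). By Baire's theorem, a meagre subset of $\mathcal P_p$ has dense complement.

## 3 Universal Consistency

We first relate consistency to the boundedness of smoothing operators. Section 3.1 then constructs the designs that we need, and Sections 3.2 and 3.3 treat the two conditions on the output.

**Proposition 3.1 (Sufficiency).** If the hat matrices are uniformly bounded on $\ell^p(\mathcal Y)$, then $\mathbb E\|\hat f_n-f^*\|_p^p\to0$ for every $P\in\mathcal P_p$.

*Proof.* We use a density argument in the manner of Stone (1977). For $Z\in L^p(P;\mathcal Y)$, let $\hat f_n^Z$ be the estimator with outputs $Z(X_i,Y_i)$. By Lemma 2.2(ii), the linear maps $Z\mapsto\hat f_n^Z(X)-\mathbb E[Z\mid X]$ are uniformly bounded in $L^p$ for large $n$. It therefore suffices to prove convergence on a set with dense span. By Lemma 2.1(i), only two kinds of real $Z$, multiplied by fixed vectors, need to be considered.

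Suppose $Z=h(X)$ with $h\in\mathcal H$. Comparing risks with $h$ gives $\|\hat f_n^Z\|_{\mathcal H}\le\|h\|_{\mathcal H}$ and $\|f_\lambda-h\|_2^2\le\lambda\|h\|^2_{\mathcal H}$. The error is thus uniformly bounded, and it tends to zero in $L^2$ by Lemma 2.2(i). Hence it tends to zero in $L^p$.

Suppose instead that $Z$ is bounded and $\mathbb E[Z\mid X]=0$. With $\Phi f=(f(X_i))_{i\le n}$, we have $w(x)=(\Phi\Phi^*+n\lambda_nI)^{-1}\Phi k_x$. So $\sum_iw_i(x)^2\le1/(4n\lambda_n)$. Hoeffding's inequality, conditionally on the inputs, gives $\mathbb E|\hat f^Z_n(X)|^p=O((n\lambda_n)^{-p/2})$. ∎

**Proposition 3.2 (Necessity).** Suppose $\Gamma_p(E,\mathcal Y)=\infty$ for every non-empty finite $E$. Then the laws for which $\|\hat f_n\|_p$ is bounded in probability form a meagre subset of $\mathcal P_p$. In particular, $k$ is not universally $(p,\mathcal Y)$-consistent.

*Proof.* These laws are covered by the sets
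$$F_M=\big\{P:\Pr(\|\hat f_n\|_p>M)\le\tfrac14\text{ for all }n\big\},\qquad M\in\mathbb N.$$
Each $F_M$ is closed. Indeed, if $P_j\to P$, Skorokhod's theorem lets us couple the samples of size $n$ so that they converge almost surely. The estimators then converge uniformly on $\mathcal X$ to a bounded continuous function. Their $L^p$ norms under the respective laws converge too, and Fatou's lemma applies.

Suppose $F_M$ contains a ball of radius $2r$ about a finitely supported law $Q$. Let $E$ be the support of $Q_X$. We show that $\Gamma_p(E,\mathcal Y)\le M/r$, which is a contradiction.

Fix a design and $Z=\sum_jZ_jy_j$ of norm one. Define laws $P_n^\pm$ as follows. With probability $1-\lambda_n\mu(T)$, draw an observation from $Q$. Otherwise, draw $\omega$ from $\mu/\mu(T)$ and observe
$$\big(\mathsf x(\omega),\ \pm r\lambda_n^{-1/p}Z(\omega)\big).$$
Both laws are within $r+o(1)$ of $Q$, so they eventually lie in $F_M$.

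Use the same draws for both signs. Let $g_n$ be the estimator with output $0$ at observations of the first kind, and $Z(\omega)$ at those of the second. The estimators under $P_n^\pm$ differ by $2r\lambda_n^{-1/p}g_n$. Hence
$$\Pr\big(\|g_n\circ\mathsf x\|_{L^p(\mu;\mathcal Y)}\le M/r\big)\ge\tfrac12.\tag{2}$$

We claim that $g_n\circ\mathsf x\to SZ$ in $L^2(\mu;\mathcal Y)$, in probability. By linearity we may take $Z$ real. The population counterpart $u_n$ of $g_n$ minimises
$$\big(\lambda_n^{-1}-\mu(T)\big)\int f^2\,dQ_X+\|f\circ\mathsf x-Z\|^2_{L^2(\mu)}+\|f\|^2_{\mathcal H}$$
over $\mathcal H$. So $u_n$ is bounded in $\mathcal H$ and tends to zero on $E$. By weak lower semicontinuity, every weak limit point is the minimiser in (1). Thus $u_n\circ\mathsf x\to SZ$ pointwise and boundedly. Lemma 2.2(i) gives
$$\mathbb E\|(g_n-u_n)\circ\mathsf x\|^2_{L^2(\mu)}\le\frac{16\|Z\|^2_{L^2(\mu)}}{n\lambda_n}\to0,$$
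which proves the claim.

By Fatou's lemma, the norm bound in (2) defines a closed subset of $L^2(\mu;\mathcal Y)$. This subset must therefore contain $SZ$. ∎

### 3.1 Layers

Let $\pi=\sum_i\pi_i\delta_{x_i}$ be a probability measure with finite support $E$, and let $0<\theta\le\frac12$.

**Definition 3.3.** An *$N$-parameter family of layers* for $(\pi,\theta)$ consists of potentials $v_0,\dots,v_N\in\mathcal H_E$ and measures $\sigma_a=\sum_i\pi_i\sigma_{a,i}$. The index $a$ ranges over a ball about $0$ in $\mathbb R^N$, of radius at most one. Each $\sigma_{a,i}$ is a probability measure concentrated within distance $\theta$ of $x_i$, and
$$|v_0-1|\le\theta,\qquad v_j=a_jv_0\quad(1\le j\le N)\qquad\sigma_a\text{-almost surely}.$$
We write $e(a)=\int k_x\,d\sigma_a(x)$ for the mean embedding.

The map $x\mapsto k_x$ is merely continuous. Nevertheless, spare input dimensions make $e$ smooth. The last step of the proof below is the classical smoothing property of Radon transforms (Natterer, 1986). Write $W^r$ for the space of $G\in L^2(\mathbb R^N;\mathcal H)$ with $\int|\xi|^{2r}\|\hat G(\xi)\|^2d\xi<\infty$.

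**Lemma 3.4.** Let $1\le N<m\le d$, with $m$ finite. For every $(\pi,\theta)$ there is an $N$-parameter family of layers, indexed by $|a|\le\frac12$, such that $e$ is the restriction of a function in $W^{(m-N)/2}$.

*Proof.* Choose affine embeddings $b_i:\mathbb B^m\to\mathcal X\setminus E$ with disjoint images, the $i$-th image lying within $\theta$ of $x_i$. By Lemma 2.1(ii), there are potentials $v_0,\dots,v_m\in\mathcal H_E$ such that $|v_0-1|\le\theta$ on these images and $V=(v_1,\dots,v_m)/v_0$ satisfies
$$|V(b_i(w))-2w|\le1\qquad\text{for all }i\text{ and all }w\in\mathbb B^m.$$
For $z\in\mathbb B^m$, the map $w\mapsto w+\frac12(z-V(b_i(w)))$ sends $\mathbb B^m$ to itself. By Brouwer's theorem, the equation $V(b_i(w))=z$ has a solution. Taking the lexicographically smallest one gives Borel maps $\psi_i:\mathbb B^m\to b_i(\mathbb B^m)$ with $V(\psi_i(z))=z$.

Let $\phi$ be smooth and radial on $\mathbb R^m$, positive in the open unit ball and zero outside. Put
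$$F(z)=\phi(z)\sum_i\pi_ik_{\psi_i(z)}.$$
This function is bounded and compactly supported. Averaging over orthogonal matrices $O$, polar coordinates and Plancherel's theorem give
$$\int\!\!\int_{\mathbb R^N}|\xi|^{m-N}\|\hat F(O(\xi,0))\|^2\,d\xi\,dO=c\int_{\mathbb R^m}\|F(z)\|^2dz<\infty.$$
Choose $O$ for which the inner integral is finite. Replacing $V$ by $O^TV$ and $\psi_i$ by $\psi_i\circ O$, we may assume $O=I$. The function $G(a)=\int_{\mathbb R^{m-N}}F(a,b)\,db$ has Fourier transform $\hat F(\xi,0)$, so $G\in W^{(m-N)/2}$.

Let $g(a)=\int\phi(a,b)\,db$, which is smooth and positive for $|a|<1$. Define $\sigma_{a,i}$ as the image of the density $\phi(a,\cdot)/g(a)$ under $\psi_i(a,\cdot)$. These are layers, and $e=G/g$. Multiplication by a smooth compactly supported function preserves $W^r$, which completes the proof. ∎

### 3.2 The Output Space

We show that smoothing operators can imitate every orthogonal projection. Let $\Pi_L$ denote the orthogonal projection onto a subspace $L\subseteq\mathbb R^M$.

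**Lemma 3.5.** Fix $E$ and $L$. Suppose that for every $\eta>0$ there are a design, a number $t>0$, and disjointly supported functions $\chi_1,\dots,\chi_M:T\to\{0,\pm1\}$ with $\mu(\chi_i\ne0)=t$, such that $Jy=\sum_iy_i\chi_i$ satisfies:

(a) for each unit vector $y\in L$, some $v\in\mathcal H_E$ has $\|\iota v-Jy\|^2_{L^2(\mu)}+\|v\|_{\mathcal H}^2\le\eta t$;

(b) for each unit vector $y\perp L$, we have $\|\iota^*Jy\|^2_{\mathcal H}\le\eta t$.

Then the norm of $\Pi_L$ on $\ell^p(\mathcal Y)$ is at most $\Gamma_p(E,\mathcal Y)$.

*Proof.* Put $A=t^{-1}J^*SJ$. Between the $\mathcal Y$-valued $p$-norms, $J$ and $J^*$ have norms $t^{1/p}$ and $t^{1/p'}$. So $A$ has norm at most $\Gamma_p(E,\mathcal Y)$ on $\ell^p(\mathcal Y)$.

We have $0\le A\le I$. For unit $y\in L$, (1) and (a) give $|y-Ay|^2\le\langle y,(I-A)y\rangle\le\eta$. For unit $y\perp L$, the bound $S\le\iota\iota^*$ and (b) give $|Ay|^2\le\langle y,Ay\rangle\le\eta$. Thus $A\to\Pi_L$ as $\eta\to0$. ∎

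**Proposition 3.6 (Infinite-Dimensional Inputs).** Suppose $d=\infty$, and let $E$ be finite and non-empty. Then every orthogonal projection has norm at most $\Gamma_p(E,\mathcal Y)$ on $\ell^p(\mathcal Y)$.

*Proof.* Write $L=\{(z_i\cdot c)_{i\le M}:c\in\mathbb R^N\}$, where $N=\dim L\geq1$ and $z_i\in\mathbb R^N$. Apply Lemma 3.4 with $\pi$ uniform on $E$ and $m=2N+3$. Since $(m-N)/2>1+N/2$, Sobolev embedding shows that $e$ agrees almost everywhere with a $C^1$ function. Choose $|a|<\frac14$ such that they agree at all the points $a\pm\epsilon z_i$, for all small $\epsilon\in\{1/l:l\in\mathbb N\}$.

As the design, take the disjoint union of the $2M$ measures $\frac t2\sigma_{a\pm\epsilon z_i}$, with $t=R\epsilon^{-2}$. Let $\chi_i=\pm1$ on the two pieces with index $i$.

For a unit vector $y=(z_i\cdot c)_i$, put $v=\epsilon^{-1}\sum_jc_j(v_j-a_jv_0)$. Then $v=\pm y_iv_0$ on the pieces with index $i$. So the left side of (a) is at most $t(\theta^2+C/R)$, where $C$ does not depend on $y$, $R$ or $\epsilon$.

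For a unit vector $y\perp L$, we have $\sum_iy_iz_i=0$. Differentiability gives
$$\|\iota^*Jy\|_{\mathcal H}\le\frac t2\Big\|\sum_iy_i\big(e(a+\epsilon z_i)-e(a-\epsilon z_i)\big)\Big\|_{\mathcal H}=t\cdot o(\epsilon).$$
So the left side of (b) is $tR\cdot o(1)$. Choose $\theta$ small, then $R$ large, then $\epsilon$ small, and apply Lemma 3.5. ∎

For smooth kernels, two input dimensions suffice. The first half of the next proof is a version of the flat limit, in which kernel regression becomes polynomial regression (Barthelmé et al., 2023). The second half uses a variant of the star configurations of algebraic geometry (Geramita et al., 2013).

**Proposition 3.7 (Smooth Kernels).** Suppose $2\le d<\infty$ and $k$ is $C^\infty$ on the interior of $\mathcal X\times\mathcal X$. Let $E$ be finite. Then every orthogonal projection of rank at least two has norm at most $\Gamma=\Gamma_p(E,\mathcal Y)$ on $\ell^p(\mathcal Y)$.

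*Proof.* We work in a closed two-dimensional disc in the interior of $\mathcal X\setminus E$. There $x\mapsto k_x$ is $C^\infty$ as an $\mathcal H$-valued map (Steinwart and Christmann, 2008, Section 4.3). Let $\Phi(x)$ be the projection of $k_x$ onto $\mathcal H_E$, and fix $D\in\mathbb N$.

*Step 1: at some point $x_0$, the derivatives of $\Phi$ of order at most $D$ are linearly independent.* Suppose not. Take a largest set of these derivatives that is independent at some interior point of the disc. Near that point, any remaining derivative is a combination of them with smooth coefficients. So a non-zero differential operator $\mathcal L$ annihilates $\mathcal H_E$ there. Choose a test function $\varphi$ in that neighbourhood with $\mathcal L^*\varphi\ne0$. Then the measure $\mathcal L^*\varphi\,dx$ annihilates $\mathcal H_E$, contradicting Lemma 2.1(ii).

*Step 2: the bound holds for polynomial regression.* Let $z_1,\dots,z_M\in\mathbb R^2$, with repetitions allowed, and let $L=\{(q(z_i))_i:\deg q\le D\}$. Give mass $t=\epsilon^{-2D-1}$ to each $i\in T=\{1,\dots,M\}$. Put $\mathsf x(i)=x_0+\epsilon z_i$ and $\chi_i=\mathbf 1_{\{i\}}$.

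For a unit vector $y\in L$, choose $q$, depending linearly on $y$, with $y=(q(z_i))_i$. By Step 1, some $v\in\mathcal H_E$ of norm $O(\epsilon^{-D})$ has $q((\cdot-x_0)/\epsilon)$ as its Taylor polynomial of order $D$ at $x_0$. Then $v(\mathsf x(i))=y_i+O(\epsilon)$, so the left side of (a) is $O(\epsilon t)$.

For a unit vector $y\perp L$, Taylor's theorem gives $\|\sum_iy_i\Phi(\mathsf x(i))\|_{\mathcal H}=O(\epsilon^{D+1})$. So the left side of (b) is also $O(\epsilon t)$. By Lemma 3.5, $\Pi_L$ has norm at most $\Gamma$.

*Step 3: we may prescribe zeros.* Let $\mathcal I\subset\mathbb R^2$ be finite. Append $R$ copies of each point of $\mathcal I$ to the list $(z_i)$, and give them output zero. As $R\to\infty$, the least-squares fit to $y$ at the original points converges to the projection of $y$ onto
$$L_{\mathcal I}=\{(q(z_i))_i:\deg q\le D,\ q|_{\mathcal I}=0\}.$$
Indeed, the fitted values are bounded, and every limit point vanishes on $\mathcal I$ and is optimal under that constraint. So $\Pi_{L_{\mathcal I}}$ has norm at most $\Gamma$, for every $D$.

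*Step 4: up to coordinate signs, the spaces $L_{\mathcal I}$ are dense.* Let $U$ be an $M\times N$ matrix of rank $N\ge2$ with no zero entry. Put
$$g_{ij}=\Big|\prod_lU_{il}\Big|^{1/(N-1)}\Big/U_{ij}.$$
Then $\prod_{l\ne j}g_{il}=\pm U_{ij}$, with a sign depending only on $i$. Put $z_i=(i,0)$ and $c_i=\prod_{l\le M,\,l\ne i}(i-l)$, and define
$$G_j(x)=\prod_{i=1}^M\big(x_1-i+\delta g_{ij}/c_i\big),\qquad q_j=\prod_{l\ne j}G_l\qquad(1\le j\le N).$$
As $\delta\to0$, we have $G_j(z_i)/\delta\to g_{ij}$, and hence $q_j(z_i)/\delta^{N-1}\to\pm U_{ij}$.

Fix a small $\delta$. Perturb the $MN$ affine factors by an arbitrarily small amount, so that no two of their zero lines are parallel and no three are concurrent. Let $\mathcal I$ consist of the intersections of lines belonging to different $G_j$, and let $D=M(N-1)$.

Each $q_j$ has degree $D$ and vanishes on $\mathcal I$. Conversely, let $q$ have degree at most $D$ and vanish on $\mathcal I$. Each line of $G_j$ contains $D$ points of $\mathcal I$, so $q$ is a constant multiple of $q_j$ on it. Two lines of $G_j$ meet at a point where $q_j\neq0$, so the constant $a_j$ is the same for all of them. Then $q-\sum_ja_jq_j$ vanishes on $MN>D$ lines, and is therefore zero.

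Thus $L_{\mathcal I}$ is the column space of $(q_j(z_i))$. Changing the signs of rows preserves norms on $\ell^p(\mathcal Y)$. Also, the projection onto the column space depends continuously on a matrix of full column rank. The bound $\Gamma$ therefore holds for the column space of $U$. Such matrices $U$ are dense, which completes the proof. ∎

**Theorem 3.8 (Characterisation of the Output).** Suppose that either $d=\infty$, or $2\le d<\infty$ and $k$ is $C^\infty$. Then $k$ is universally $(p,\mathcal Y)$-consistent if and only if $p=2$ and $\mathcal Y$ is isomorphic to a Hilbert space.

*Proof.* Hat matrices are symmetric with spectrum in $[0,1]$. They are thus contractions on $\ell^2(\mathcal Y)$ for a Hilbert norm, and Proposition 3.1 gives sufficiency.

Conversely, suppose $k$ is universally consistent. By Proposition 3.2, $\Gamma=\Gamma_p(E,\mathcal Y)$ is finite for some non-empty finite $E$. For an orthogonal $N\times N$ matrix $O$ with $N\geq2$, the matrix
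$$\frac12\begin{pmatrix}I&O^T\\O&I\end{pmatrix}$$
is an orthogonal projection of rank $N$. By Proposition 3.6 or 3.7, $O$ has norm at most $2\Gamma$ on $\ell^p(\mathcal Y)$.

Take $O$ exchanging $(1,0,\dots,0)$ and $N^{-1/2}(1,\dots,1)$. This gives $N^{|1/p-1/2|}\le2\Gamma$ for all $N\geq2$, so $p=2$.

Next, take $O$ of size $2^N$ whose first $N$ columns are the normalised coordinate functions $\varepsilon_j$ on $\{\pm1\}^N$. The bounds for $O$ and $O^T$ give
$$(2\Gamma)^{-2}\sum_{j\le N}\|y_j\|^2\le\mathbb E\Big\|\sum_{j\le N}\varepsilon_jy_j\Big\|^2\le(2\Gamma)^2\sum_{j\le N}\|y_j\|^2$$
for all $N$ and all $y_j\in\mathcal Y$, where the signs are independent and uniform. By the theorem of Kwapień (1972), a Banach space satisfying these inequalities is isomorphic to a Hilbert space. ∎

For example, Gaussian kernel ridge regression on the unit square is not universally consistent for outputs in $C[0,1]$, or in $L^r[0,1]$ for any finite $r\ne2$.

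### 3.3 The Moment Condition

We now turn to kernels that need not be smooth. The *Matérn kernel* of smoothness $\nu>0$ on $\mathcal X=\mathbb R^d$ is $\kappa(x-x')$, where $\hat\kappa(\xi)\propto(1+|\xi|^2)^{-s}$ and $s=\nu+d/2$. It is universal because $\hat\kappa>0$. We put
$$\alpha=2s-1=2\nu+d-1.$$

The obstruction to consistency will be a pair of very close layers carrying opposite signs. Such a double layer also underlies the counterexample of Schwartz (1948) to spectral synthesis in dimension three.

**Definition 3.9.** Let $1\le\beta\le2$. The kernel has *thin layers of order $\beta$* if, for every $(\pi,\theta)$, there are a one-parameter family of layers and indices $a_\epsilon$ such that, as $\epsilon\to0$,
$$\gamma(\epsilon):=\|e(a_\epsilon+\epsilon)-e(a_\epsilon-\epsilon)\|^2_{\mathcal H}=\begin{cases}o(\epsilon^\beta)&\text{if }\beta<2,\\O(\epsilon^2)&\text{if }\beta=2.\end{cases}$$

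**Lemma 3.10.** (i) Every kernel has thin layers of order $1$ if $d\ge2$, and of order $2$ if $d\ge3$. (ii) The Matérn kernel has thin layers of every order $1\le\beta<\min\{2,\alpha\}$.

*Proof.* (i) Apply Lemma 3.4 with $N=1$ and $m=\beta+1$, and let $\bar e\in W^{\beta/2}$ extend $e$. Then
$$\int\|\bar e(a+\epsilon)-\bar e(a-\epsilon)\|^2da=c\int\sin^2(\epsilon\xi)\,\|\hat{\bar e}(\xi)\|^2d\xi.$$
This is $O(\epsilon^2)$ if $\beta=2$. If $\beta=1$, it is $o(\epsilon)$ by dominated convergence. Choose $a_\epsilon\in[-\frac14,\frac14]$ at which the left integrand does not exceed its average over that interval.

(ii) Choose disjoint closed balls $B(z_i,2r)$, with $r\le1$, that avoid $E$ and lie within $\theta$ of the respective $x_i$. Choose $v_0,v_1\in C_c^\infty(\mathbb R^d\setminus E)$ equal to $1$ and $(x-z_i)_1$ on the $i$-th ball. They are potentials, since $(1-\Delta)^sv_j$ is a Schwartz function.

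For $|a|\le r$, let $\sigma_{a,i}$ be the law of $z_i+(a,\zeta)$. Here $\zeta$ has a smooth density supported in the ball of radius $r$ in $\mathbb R^{d-1}$, and is absent if $d=1$. Take $a_\epsilon=0$ and compute $\gamma$ by Fourier transform. Integrating out the last $d-1$ frequencies gives
$$\gamma(\epsilon)\le C\int_{\mathbb R}\sin^2(\epsilon\xi)(1+\xi^2)^{-s}d\xi.$$
By dominated convergence, this is $o(\epsilon^\beta)$ for $\beta<\min\{2,2s-1\}$. ∎

Fix a family as in Definition 3.9, and write $v_j=\int k_x\,d\rho_j$. Put
$$\varrho=|\rho_0|+|\rho_1|,\qquad\sigma=\tfrac12(\sigma_{a_\epsilon+\epsilon}+\sigma_{a_\epsilon-\epsilon}),\qquad v=v_1-a_\epsilon v_0.$$
Then $v=\int k_x\,h(x)\,d\varrho(x)$ for some $|h|\le1$. The function $Z=v+h$ is bounded uniformly in $\epsilon$.

**Lemma 3.11.** Let $t>0$, and let $u$ minimise
$$t\int f^2d\sigma+\int(f-Z)^2d\varrho+\|f\|_{\mathcal H}^2,$$
either over $\mathcal H$ or over $\mathcal H_E$. Then $\sigma(|u|<\epsilon/2)\le20\theta+8\sqrt{t\gamma(\epsilon)}$.

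*Proof.* Since $\int fh\,d\varrho=\langle f,v\rangle_{\mathcal H}$, the objective differs by a constant from
$$t\int f^2d\sigma+\int(f-v)^2d\varrho+\|f-v\|^2_{\mathcal H}.$$
On the two layers we have $v=\pm\epsilon v_0$. Comparing $u$ with $v\in\mathcal H_E$ therefore gives
$$t\int u^2d\sigma+\|u-v\|^2_{\mathcal H}\le t(1+\theta)^2\epsilon^2.$$
It follows that
$$\int u\operatorname{sgn}(v)\,d\sigma\ge(1-\theta)\epsilon-\tfrac12\sqrt{\gamma(\epsilon)}\,\|u-v\|_{\mathcal H}\ge\epsilon\big(1-\theta-\sqrt{t\gamma(\epsilon)}\big).$$
Expanding the square, we obtain $\int(u/\epsilon-\operatorname{sgn}v)^2d\sigma\le5\theta+2\sqrt{t\gamma(\epsilon)}$. Now apply Chebyshev's inequality. ∎

Suppose $p\le\beta$, $p<2$ and $t_n\to\infty$. Put $\epsilon_n=c_nt_n^{-1/\beta}$, where $c_n\to\infty$ if $\beta<2$ and $c_n\to0$ if $\beta=2$. If this convergence is slow enough, then
$$\epsilon_n\to0,\qquad t_n\gamma(\epsilon_n)\to0,\qquad t_n\epsilon_n^p\to\infty.\tag{3}$$

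**Proposition 3.12 (Unboundedness).** Suppose $k$ has thin layers of order $\beta$, with $p_*\le\beta$ and $p\ne2$. Then $\Gamma_p(E,\mathcal Y)=\infty$ for every non-empty finite $E$.

*Proof.* We may assume $\mathcal Y=\mathbb R$ and $p=p_*$. Take $\pi$ uniform on $E$, $\theta=1/100$, and $t_n,\epsilon_n$ as in (3). Use the disjoint union of $t_n\sigma$ and $\varrho$ as the design, with outputs $0$ and $Z$ respectively. The $L^p$ norms of these outputs are bounded. By Lemma 3.11, their images under $S$ have norm at least $(t_n/2)^{1/p}\epsilon_n/2$ for large $n$, and this tends to infinity. ∎

**Proposition 3.13 (Contraction).** If $\mathcal Y$ is a Hilbert space and $p_*\ge\alpha$, then all Matérn hat matrices are contractions on $\ell^p(\mathcal Y)$.

*Proof.* Projecting onto a Gaussian direction and averaging reduces the claim to $\mathcal Y=\mathbb R$; this is the Marcinkiewicz–Zygmund argument. By symmetry, we may take $p\le2$. The case $p=2$ is clear, and $p=1$ follows by letting $p\downarrow1$. So assume $1<p<2$, and write $\varphi(a)=|a|^{p-1}\operatorname{sgn}a$.

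Given points $x_i$ and a vector $y$, put $c=(\mathbf K+\tau I)^{-1}y$ and $u=\sum_ic_ik_{x_i}$. The fitted vector $z=(u(x_i))_i$ satisfies $y=z+\tau c$.

Let $\phi_\delta$ be a Gaussian approximate identity. Then $u*\phi_\delta$ is a Schwartz function and converges uniformly to $u$. Its image under $(1-\Delta)^s$ is a fixed positive multiple of $\sum_ic_i\phi_\delta(\cdot-x_i)$. Applying Lemma A.2 and letting $\delta\to0$ gives $\sum_ic_i\varphi(z_i)\ge0$. Hence
$$\|z\|_{\ell^p}^p\le\sum_iy_i\varphi(z_i)\le\|y\|_{\ell^p}\|z\|_{\ell^p}^{p-1},$$
as required. ∎

**Theorem 3.14 (Characterisation of the Moment).** Let $\mathcal Y$ be a Hilbert space, and let $p\ne2$.

(i) The Matérn kernel is universally $(p,\mathcal Y)$-consistent if and only if $\min\{p,p'\}\ge2\nu+d-1$.

(ii) Some kernel on $\mathcal X$ is universally $(p,\mathcal Y)$-consistent if and only if $\min\{p,p'\}>d-1$.

*Proof.* (i) Sufficiency follows from Propositions 3.13 and 3.1. If $p_*<\alpha$, apply Lemma 3.10(ii) with $\beta=p_*$, followed by Propositions 3.12 and 3.2.

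(ii) If $p_*>d-1$, restrict to $\mathcal X$ a Matérn kernel with $2\nu\le p_*-d+1$. Otherwise, either $d=2$ and $p=1$, or $d\ge3$. In both cases, apply Lemma 3.10(i), followed by Propositions 3.12 and 3.2. ∎

With a suitable kernel, then, a first moment suffices on the line, and any moment above the first suffices in the plane. From dimension three onwards, finite variance is necessary. Weakening the mode of convergence to convergence in probability at a test point does not help.

**Theorem 3.15 (Generic Divergence).** Let $\mathcal Y=\mathbb R$ and $1\le p<2$. Suppose that $k$ has thin layers of order $\beta\ge p$, and that $n\lambda_n^{2/\beta}\to\infty$. Then, for every $P$ outside a meagre subset of $\mathcal P_p$,
$$|\hat f_n(X)|\to\infty\quad\text{in probability along a subsequence.}$$
If $d\ge3$, both hypotheses hold with $\beta=2$ for every kernel.

*Proof.* The prediction $\hat f_n(X)$ is a continuous function of the sample and the test point. Hence the sets
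$$U_M=\big\{P:\Pr(|\hat f_n(X)|>M)>1-1/M\text{ for some }n\ge M\big\}$$
are open. It suffices to show that they are dense.

Fix a finitely supported law $Q$ and a small $\theta<1/(20M)$, and take thin layers for $(Q_X,\theta)$. Put $t_n=\lambda_n^{-1}-\varrho(\mathcal X)$. Choose $\epsilon_n$ satisfying (3) and $n\epsilon_n^2\to\infty$, which the hypothesis on $\lambda_n$ allows. The numbers $b_n=\epsilon_n^{-1/2}\lambda_n^{-1/(2p)}$ then satisfy $b_n\epsilon_n\to\infty$ and $\lambda_nb_n^p\to0$.

Define $P_n$ as follows, with $\epsilon=\epsilon_n$. With probability $\lambda_nt_n$, draw $(x_i,y)$ from $Q$ together with a uniform sign. Then draw the input from $\sigma_{a_\epsilon\pm\epsilon,i}$ and keep the output $y$. Otherwise, draw the input $x$ from $\varrho/\varrho(\mathcal X)$ and give it the output $b_nZ(x)$. The distance from $P_n$ to $Q$ is at most $\theta+o(1)$.

Splitting the outputs according to these two kinds of observation gives $\hat f_n=g_n'+b_ng_n''$. Lemma 2.2(ii) with exponent $2$ gives $\mathbb E|g_n'(X)|^2=O(1)$. The population counterpart of $g_n''$ is the minimiser $u$ over $\mathcal H$ in Lemma 3.11, with $t=t_n$. The outputs used by $g_n''$ have second moment $O(\lambda_n)$, so Lemma 2.2(i) gives
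$$\mathbb E|g_n''(X)-u(X)|^2=O(1/n)=o(\epsilon_n^2).$$
Since $\lambda_nt_n\to1$ and $b_n\epsilon_n\to\infty$, Lemma 3.11 now yields
$$\liminf_n\Pr\nolimits_{P_n}\big(|\hat f_n(X)|>M\big)\ge1-20\theta>1-1/M.$$
Thus $P_n\in U_M$ for large $n$. As $\theta$ is arbitrarily small, $U_M$ is dense. ∎

**Remark 3.16.** Theorem 3.8 needs some hypothesis on the kernel or the input space. For $d=1$ and $\nu\le\frac12$, Proposition 3.13 bounds the absolute row and column sums of every hat matrix by one. By Proposition 3.1, these kernels are universally $(p,\mathcal Y)$-consistent for every $p$ and every separable Banach space $\mathcal Y$.

We have not classified the admissible Banach spaces for general finitely smooth kernels with $d<\infty$, or for smooth kernels with $d=1$. Our results also do not cover data-dependent regularisation, sequences with $n\lambda_n\not\to\infty$, or operator-valued kernels other than $k\,\mathrm{Id}$.

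## A An Inequality for Fractional Powers of the Laplacian

This appendix proves the auxiliary inequality used in Proposition 3.13. For $s\le1$ it is classical, and belongs with the Stroock–Varopoulos inequalities. For $s>1$, Li and Sire (2021) showed that its analogue for $(-\Delta)^s$ fails when $p$ is close to $1$ or $\infty$.

For $1<\alpha<2$, put
$$\Lambda g(x)=\int_{\mathbb R}\frac{g(x)-g(y)}{|x-y|^\alpha}\,dy.$$
The integral converges absolutely for bounded Lipschitz $g$. The Fourier multiplier of $\Lambda$ is a positive multiple of $|\xi|^{\alpha-1}$.

**Lemma A.1.** Let $u$ be a real Schwartz function on $\mathbb R$, and let $w\ge0$ be bounded and Lipschitz. Then
$$\alpha\int w(u)\,u'\,\Lambda u'\,dx\ge\int|u'|^{\alpha+1}(\Lambda w)(u)\,dx.$$

*Proof.* Put $\Theta(b)=\sum_{u(x)=b}|u'(x)|^\alpha$. The area formula gives $\int\Theta h=\int|u'|^{\alpha+1}h(u)\,dx$ for bounded $h$, so $\Theta\in L^1$. For a test function $h$, integration by parts gives
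$$\int\Theta h'=-\alpha\int|u'|^{\alpha-1}u''h(u)\,dx.$$
So the distributional derivative of $\Theta$ is a finite measure, and $\int|\Theta(b+t)-\Theta(b)|\,db\le C\min\{|t|,1\}$. Consequently, $\Lambda\Theta$ converges absolutely almost everywhere, and $\int\Theta\,\Lambda w=\int w\,\Lambda\Theta$.

By Sard's theorem, almost every $b\ne0$ is a regular value of $u$. It then has finitely many preimages $x_1<\dots<x_N$, and the signs $\varepsilon_i=\operatorname{sgn}u'(x_i)$ alternate. By the area formula, it suffices to prove that
$$\alpha\sum_i\varepsilon_i\Lambda u'(x_i)\ge\Lambda\Theta(b)\tag{4}$$
for almost every such $b$. This is clear if $N=0$, so assume $N\geq1$.

Define
$$v=|u-b|,\qquad Q(x)=\operatorname{sgn}(u(x)-b)\sum_i\varepsilon_i|x-x_i|^{-\alpha},\qquad T_\delta=2\delta^{1-\alpha}\Theta(b).$$
For small $\delta$, the set $U_\delta=\{v>\delta\}$ is the complement of $N$ intervals. The $i$-th extends a distance $\delta/|u'(x_i)|+O(\delta^2)$ on each side of $x_i$. Since $\delta^{2-\alpha}\to0$, we find that, as $\delta\to0$,
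$$\sum_i\varepsilon_i\Lambda u'(x_i)=\frac{T_\delta}{\alpha-1}-\int_{U_\delta}Qv'+o(1),$$
$$\Lambda\Theta(b)=\frac{T_\delta}{\alpha-1}-\int_{U_\delta}|v'|^{\alpha+1}v^{-\alpha}+o(1).$$
The left side of (4) minus the right side therefore equals
$$T_\delta+\int_{U_\delta}\big(|v'|^{\alpha+1}v^{-\alpha}-\alpha Qv'\big)+o(1).\tag{5}$$

Put $q=1+1/\alpha$. We claim that $-Q'\ge\alpha|Q|^q$. Let $l_0<l_1<\cdots$ and $r_0<r_1<\cdots$ be the distances from $x$ to the points $x_i$ on its left and on its right. Then $Q=Q_L-Q_R$, where
$$Q_L=\sum_j(-1)^jl_j^{-\alpha}\ge0,\qquad Q_R=\sum_j(-1)^jr_j^{-\alpha}\ge0.$$

For a finite sequence $a_0\ge a_1\ge\dots\ge0$, we have $\sum_j(-1)^ja_j^q\ge\big(\sum_j(-1)^ja_j\big)^q$ (Szegő, 1950). To see this, append a zero if necessary. The left side is the integral of the increasing function $qt^{q-1}$ over $[a_1,a_0]\cup[a_3,a_2]\cup\cdots$, a set whose length is the alternating sum. Hence
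$$-Q'=\alpha\sum_j(-1)^jl_j^{-\alpha q}+\alpha\sum_j(-1)^jr_j^{-\alpha q}\ge\alpha(Q_L^q+Q_R^q)\ge\alpha|Q|^q,$$
as claimed.

Young's inequality gives $|v'|^{\alpha+1}v^{-\alpha}\ge(\alpha+1)Qv'-\alpha|Q|^qv$. So the integrand in (5) is at least $Qv'+Q'v=(Qv)'$. Evaluating $Qv$ at the endpoints gives $\int_{U_\delta}(Qv)'=-T_\delta+o(1)$. Letting $\delta\to0$ proves (4). ∎

**Lemma A.2.** Let $1<p<2$ and $s>0$ satisfy $2s-1\le p$, and let $\varphi(a)=|a|^{p-1}\operatorname{sgn}a$. For every real Schwartz function $u$ on $\mathbb R^d$,
$$\int\varphi(u)\,(1-\Delta)^su\,dx\ge0.$$

*Proof.* For $r,t\ge0$, Hölder's inequality gives $\int\varphi(u)(u-e^{-rt}e^{t\Delta}u)\ge0$. Integrating against $t^{-1-s_0}dt$ shows that $\int\varphi(u)(r-\Delta)^{s_0}u\ge0$ for $0<s_0<1$. Differentiating at $t=0$ gives the same for $s_0=1$. This settles $s\le1$.

Now let $s>1$, so that $1<\alpha=2s-1\le p<2$. Since
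$$(1-\Delta)^s=(-\Delta)^s+s\int_0^1(r-\Delta)^{s-1}dr,$$
it remains to treat $(-\Delta)^s$. The multiplier $|\xi|^{2s}$ is a positive multiple of the average of $|\omega\cdot\xi|^{2s}$ over unit vectors $\omega$. By Fubini's theorem, we may therefore assume $d=1$. In that case, $(-\Delta)^su$ is a positive multiple of $-(\Lambda u')'$.

Put $w(a)=\min\{|a|^{p-2},M\}$. We claim that $\Lambda w\ge0$. This is clear where $w(a)=M$. At any other point,
$$\Lambda w(a)\ge|a|^{p-1-\alpha}\int_{\mathbb R}\frac{1-|t|^{p-2}}{|1-t|^\alpha}\,dt=|a|^{p-1-\alpha}\int_{-1}^1\frac{(1-|t|^{p-2})(1-|t|^{\alpha-p})}{|1-t|^\alpha}\,dt,$$
where we substituted $t\mapsto1/t$ on $|t|>1$. Both factors in the last numerator are non-positive, which proves the claim.

Let $W(a)=\int_0^aw$. Integration by parts and Lemma A.1 give
$$-\int W(u)(\Lambda u')'\,dx=\int w(u)\,u'\,\Lambda u'\,dx\ge0.$$
As $M\to\infty$, $W(u)$ converges to $\varphi(u)/(p-1)$ and is dominated by $|u|^{p-1}/(p-1)$. Since $(\Lambda u')'$ is bounded, dominated convergence completes the proof. ∎
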